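\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\OO}{\mathcal{O}}

\title{A short convergence proof for an inertial gradient algorithm\\ in smooth nonconvex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give a short, self-contained proof of L\'aszl\'o's theorem that a Nesterov type algorithm for a smooth nonconvex function converges to a critical point under the Kurdyka--{\L}ojasiewicz property. In suitable variables the algorithm is a descent method for one fixed energy, which does not involve the inertial parameters. Its decrease follows from a difference of two squares, from the first iteration on and for the whole range of step sizes in the theorem. The classical argument for gradient descent then gives finite length, convergence, and the rates in terms of the {\L}ojasiewicz exponent.

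\section{Introduction}

Let $g:\R^m\to\R$ be a differentiable, possibly nonconvex function whose gradient is Lipschitz continuous with constant $L_g\ge0$. For the problem
\[
\inf_{x\in\R^m}g(x)
\]
we study the algorithm that starts from $x_{-1},x_0\in\R^m$ and computes, for $n\ge0$,
\begin{equation}\label{alg}
\left\{\begin{array}{l}
y_n=x_n+\beta_n(x_n-x_{n-1}),\\[1ex]
x_{n+1}=y_n-s\nabla g(y_n).
\end{array}\right.
\end{equation}
Throughout the paper the parameters satisfy
\begin{equation}\label{par}
0\le\beta_n\le\beta<1,\qquad s>0,\qquad sL_g<2(1-\beta).
\end{equation}

The inertial term in \eqref{alg} comes from Polyak's heavy ball method \cite{Pol}, and the evaluation of the gradient at the extrapolated point is due to Nesterov \cite{Nes}. L\'aszl\'o \cite{L18} considered the choice $\beta_n=\frac{\beta n}{n+\alpha}$ with $\alpha>0$, for which $y_0=x_0$. His main theorem \cite[Theorem 7]{L18} assumes that $g$ is bounded from below, that $(x_n)$ is bounded, and that
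\begin{equation}\label{H}
H(x,y)=g(x)+\tfrac12\|y-x\|^2
\end{equation}
has the Kurdyka--{\L}ojasiewicz (KL) property at every point. It concludes that $(x_n)$ has finite length and tends to a critical point of $g$. Rates are given in \cite[Theorems 11 and 15]{L18}.

The proof in \cite{L18} is based on the quantity $g(y_n)+\delta_n\|x_n-x_{n-1}\|^2$, which is shown to decrease for large $n$ by computing five sequences of coefficients and their limits. It continues with a study of the set of cluster points, a uniformized KL inequality, and recursions that link consecutive steps. The revised version \cite{L21} needs the KL property at only one cluster point and improves the rates. It still uses the coefficient sequences, and it develops a new abstract convergence theorem to accommodate them.

The shortest related analysis that we know is that of Khanh, Mordukhovich and Tran \cite{KMT}; see also Josz, Lai and Li \cite{JLL}. These authors use the function $g(x_n)+c\|x_n-x_{n-1}\|^2$, which goes back to Zavriev and Kostyuk \cite{ZK}, and show that the pairs $(x_n,x_{n-1})$ satisfy the two standard inequalities of a descent method. The proof in \cite{KMT} combines an upper and a lower quadratic bound for $g$ with a choice of $c$ adapted to $s$, $L_g$ and $\beta$. For \eqref{alg}, the hypothesis of \cite[Proposition 3.2]{KMT} amounts to $sL_g<1$ and $(1+sL_g)\beta^2<1$. This allows more step sizes than \eqref{par} when $\beta>\frac12$, but when $\beta<\frac12$ it omits the range $1\le sL_g<2(1-\beta)$ of L\'aszl\'o's theorem. The restriction $sL_g<1$ also appears in \cite{LFP}.

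We too reduce the problem to those two inequalities, but with a different state and a different energy:
\begin{equation}\label{F}
v_n=y_n-x_n,\qquad z_n=(y_n,v_n),\qquad F(y,v)=g(y)+\frac1{2s}\|v\|^2 .
\end{equation}
Our contribution is the observation that, with this choice,
\begin{equation}\label{key}
s\langle\nabla F(z_n),z_{n+1}-z_n\rangle
=-(1-\beta_{n+1})\|y_{n+1}-y_n\|^2-(1+\beta_{n+1})\|v_{n+1}-v_n\|^2 .
\end{equation}
There is no mixed term to estimate and no weight to adjust. One application of the descent lemma yields the decrease of $F$ under precisely the condition \eqref{par}, and the sequence $(\beta_n)$ need not be monotone or convergent.

The ingredients of \eqref{F} have precedents. Writing Nesterov's method in terms of the extrapolated point and a velocity is common in machine learning \cite{BBP}. The term $\|y_n-x_n\|^2$ occurs in a Lyapunov function of Gupta, Siegel and Wojtowytsch \cite[Appendix G]{GSW}, who bound gradient norms for a stochastic variant with steps at most $1/L_g$. In continuous time, B\'egout, Bolte and Jendoubi \cite{BBJ} treat the equation $\ddot x+\gamma\dot x+\nabla g(x)=0$ as a quasi-gradient system for a deformation of its total energy. We have not found \eqref{key} in the literature.

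In Section 2 we prove \eqref{key} and deduce the convergence theorem, in a form that contains both \cite[Theorem 7]{L18} and \cite[Theorem 1]{L21}. In Section 3 we derive the rates. The passage from the two descent inequalities to convergence is the classical argument of {\L}ojasiewicz in the discrete form of \cite{AMA,ABS}, and the passage to rates follows \cite{AB,FGP}. We write both out in full, so that no proof depends on a cited result.

\section{Convergence of the iterates}

The space $\R^m\times\R^m$ carries the Euclidean norm. We start from the usual descent lemma.

\begin{lemma}\label{desc}
For all $y,p\in\R^m$ one has $g(y+p)\le g(y)+\langle\nabla g(y),p\rangle+\frac{L_g}2\|p\|^2$.
\end{lemma}

\begin{proof}
Integrate $\langle\nabla g(y+tp)-\nabla g(y),p\rangle\le tL_g\|p\|^2$ over $t\in[0,1]$.
\end{proof}

The next result says that $(z_n)$ is a descent sequence for $F$. Its constants are
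\[
a=\min\left\{\frac{1-\beta}s-\frac{L_g}2,\ \frac1{2s}\right\},\qquad b=\frac3s ,
\]
and $a>0$ by \eqref{par}.

\begin{theorem}\label{decrease}
Let $z_n$ and $F$ be given by \eqref{alg} and \eqref{F}, and put $\ell_n=\|z_{n+1}-z_n\|$. Then, for every $n\ge0$,
\begin{itemize}
\item[(i)] $F(z_n)-F(z_{n+1})\ge a\ell_n^2$;
\item[(ii)] $\|\nabla F(z_n)\|\le b\ell_n$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $p=y_{n+1}-y_n$ and $q=v_{n+1}-v_n$. Since $x_{n+1}-x_n=p-q$, the two lines of \eqref{alg} give
\begin{equation}\label{grad}
v_{n+1}=\beta_{n+1}(p-q),\qquad
s\nabla F(z_n)=(y_n-x_{n+1},\,v_n)=(v_{n+1},v_{n+1})-(p,q).
\end{equation}
Now $\|(v_{n+1},v_{n+1})\|\le\sqrt2\,\|p-q\|\le2\ell_n$, which proves (ii). Taking the inner product with $(p,q)$ in \eqref{grad}, we get
\begin{align*}
s\langle\nabla F(z_n),(p,q)\rangle
&=\beta_{n+1}\langle p-q,p+q\rangle-\|p\|^2-\|q\|^2\\
&=-(1-\beta_{n+1})\|p\|^2-(1+\beta_{n+1})\|q\|^2 ,
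\end{align*}
which is \eqref{key}. Applying Lemma \ref{desc} and expanding $\|v_n+q\|^2$, we conclude that
\begin{align*}
F(z_{n+1})-F(z_n)
&\le\langle\nabla F(z_n),(p,q)\rangle+\frac{L_g}2\|p\|^2+\frac1{2s}\|q\|^2\\
&\le-\left(\frac{1-\beta}s-\frac{L_g}2\right)\|p\|^2-\frac1{2s}\|q\|^2\le-a\ell_n^2 .\qedhere
\end{align*}
\end{proof}

\begin{remark}
Solving \eqref{grad} for $(p,q)$ displays the algorithm as a preconditioned gradient method for $F$:
\[
z_{n+1}=z_n-s\begin{pmatrix}(1+\beta_{n+1})I&-\beta_{n+1}I\\ \beta_{n+1}I&(1-\beta_{n+1})I\end{pmatrix}\nabla F(z_n).
\]
The coupling between the two variables is skew-symmetric. This explains the absence of a mixed term in \eqref{key}.
\end{remark}

We recall the KL property, which originates in \cite{Loj,Kur}, in the form used in \cite{L18}.

\begin{definition}
A differentiable function $f$ on a Euclidean space has the \emph{KL property} at $\ol z$ if there are $\varepsilon,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,+\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
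\[
\varphi'(f(z)-f(\ol z))\,\|\nabla f(z)\|\ge1
\quad\text{whenever }\|z-\ol z\|<\varepsilon\text{ and }0<f(z)-f(\ol z)<\eta .
\]
\end{definition}

The energy $F$ is the function $H$ of \eqref{H} in other coordinates. Indeed, $F=H\circ T$ for the invertible linear map $T(y,v)=(y,y+v/\sqrt s)$, so the chain rule gives
\begin{equation}\label{chain}
\|\nabla H(Tz)\|\le\|T^{-1}\|\,\|\nabla F(z)\| .
\end{equation}
Hence, if $H$ has the KL property at $(\ol x,\ol x)=T(\ol x,0)$, then $F$ has it at $(\ol x,0)$, with $\varphi$ multiplied by $\|T^{-1}\|$ and $\varepsilon$ divided by $\|T\|$.

We can now prove the main theorem. It contains \cite[Theorem 7]{L18}, because $0\le\frac{\beta n}{n+\alpha}\le\beta$ and every bounded sequence has a cluster point.

\begin{theorem}\label{main}
Let $(x_n)$ be generated by \eqref{alg} under the condition \eqref{par}. Suppose that $g$ is bounded from below, that $\ol x$ is a cluster point of $(x_n)$, and that $H$ has the KL property at $(\ol x,\ol x)$. Then
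\begin{itemize}
\item[(a)] $\sum_{n\ge1}\|x_n-x_{n-1}\|<+\infty$;
\item[(b)] $x_n\to\ol x$, $y_n\to\ol x$ and $\nabla g(\ol x)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
As $F$ is bounded from below, Theorem \ref{decrease} gives $\ell_n\to0$, and then $\nabla F(z_n)=(\nabla g(y_n),v_n/s)\to0$. Thus $\ol z=(\ol x,0)$ is a cluster point of $(z_n)$, and $\nabla g(\ol x)=0$. By continuity of $F$, the nonincreasing sequence $r_n=F(z_n)-F(\ol z)$ tends to $0$.

Let $\varepsilon,\eta,\varphi$ be given by the KL property of $F$ at $\ol z$, and put $\psi=\frac ba\varphi$. We claim that
\begin{equation}\label{step}
\ell_n\le\psi(r_n)-\psi(r_{n+1})\qquad\text{whenever }\|z_n-\ol z\|<\varepsilon\text{ and }r_n<\eta .
\end{equation}
If $\ell_n=0$, both sides vanish. Otherwise $r_n>r_{n+1}\ge0$, and concavity, the KL inequality and Theorem \ref{decrease} give
\[
\varphi(r_n)-\varphi(r_{n+1})\ge\varphi'(r_n)(r_n-r_{n+1})
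\ge\frac{r_n-r_{n+1}}{\|\nabla F(z_n)\|}\ge\frac ab\,\ell_n .
\]

Since $\ol z$ is a cluster point, there is $N$ with $r_N<\eta$ and $\|z_N-\ol z\|+\psi(r_N)<\varepsilon$. For $n\ge N$, as long as $\|z_n-\ol z\|+\psi(r_n)<\varepsilon$, inequality \eqref{step} applies and yields
\[
\|z_{n+1}-\ol z\|+\psi(r_{n+1})\le\|z_n-\ol z\|+\psi(r_n).
\]
By induction \eqref{step} applies for all $n\ge N$. Summing it, we see that $(z_n)$ has finite length, hence converges to its cluster point $\ol z$, and that
\begin{equation}\label{tail}
\|z_n-\ol z\|\le\sum_{k\ge n}\ell_k\le\psi(r_n)\qquad(n\ge N).
\end{equation}
Since $x_n=y_n-v_n$, we have $\|x_{n+1}-x_n\|\le\sqrt2\,\ell_n$, and (a) and (b) follow.
\end{proof}

\begin{remark}
If $g$ is coercive, then it is bounded from below and $F$ is coercive. By Theorem \ref{decrease}(i), the sequence $(z_n)$ is then bounded, so $(x_n)$ has a cluster point.
\end{remark}

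\begin{remark}
The proof uses $H$ only to obtain the KL property of $F$ at $\ol z$. It is enough for this that $g$ have the KL property at $\ol x$, say with data $\varepsilon,\eta,\varphi$. This transfer is known (see \cite{WW} and \cite[Propositions 2.8 and 2.9]{KMT}), and the argument is short. Let $z=(y,v)$ satisfy $\|z-\ol z\|<\varepsilon$ and $t=F(z)-F(\ol z)\in(0,\eta)$. If $\|v\|^2\ge st$, then $\|\nabla F(z)\|\ge\sqrt{t/s}$. If not, then $t/2<g(y)-g(\ol x)\le t$, so $\varphi'(t/2)\|\nabla F(z)\|\ge1$. In both cases $F$ satisfies the KL inequality with the function $t\mapsto2\varphi(t/2)+2\sqrt{st}$.
\end{remark}

\section{Rates of convergence}

We now turn to the case in which $\varphi$ is a power.

\begin{definition}
A differentiable function $f$ has the \emph{{\L}ojasiewicz property} at $\ol z$ with exponent $\theta\in(0,1)$ if, for some $K>0$,
\[
|f(z)-f(\ol z)|^\theta\le K\|\nabla f(z)\|\qquad\text{for all $z$ near $\ol z$.}
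\]
It then has the KL property at $\ol z$ with $\varphi(t)=\frac K{1-\theta}t^{1-\theta}$.
\end{definition}

\begin{theorem}\label{rates}
Let $(x_n)$ and $(y_n)$ be generated by \eqref{alg} under the condition \eqref{par}. Suppose that $g$ is bounded from below, that $\ol x$ is a cluster point of $(x_n)$, and that $H$ has the {\L}ojasiewicz property at $(\ol x,\ol x)$ with exponent $\theta$. Let $w_n$ stand for either $x_n$ or $y_n$.
\begin{itemize}
\item[(a)] If $\theta\in(0,\frac12]$, there are $C>0$ and $Q\in(0,1)$ such that, for all $n\ge1$,
\[
g(w_n)-g(\ol x)\le CQ^n,\qquad\|w_n-\ol x\|\le CQ^{n/2}.
\]
\item[(b)] If $\theta\in(\frac12,1)$, there is $C>0$ such that, for all $n\ge1$,
\[
g(w_n)-g(\ol x)\le Cn^{-\frac1{2\theta-1}},\qquad\|w_n-\ol x\|\le Cn^{-\frac{1-\theta}{2\theta-1}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $C$ may be enlarged, it suffices to consider large $n$. By \eqref{chain}, $F$ has the {\L}ojasiewicz property at $\ol z=(\ol x,0)$ with exponent $\theta$ and some constant $K$. The proof of Theorem \ref{main} therefore applies with $\varphi(t)=\frac K{1-\theta}t^{1-\theta}$, and we keep its notation. Lemma \ref{desc} and $sL_g<2$ give $g(x_{n+1})\le g(y_n)$. Together with \eqref{tail}, this shows that
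\[
g(x_{n+1})-g(\ol x)\le g(y_n)-g(\ol x)\le r_n,\qquad
\|w_n-\ol x\|\le\sqrt2\,\|z_n-\ol z\|=\OO(r_n^{1-\theta}).
\]
It remains to estimate $r_n$. We may assume that $r_n>0$ for all $n$, since otherwise $r_n$ is eventually zero. Fix $c\in(0,1)$ with $c\le a/(bK)^2$. As $z_n\to\ol z$, Theorem \ref{decrease} gives, for large $n$,
\[
r_n-r_{n+1}\ge\frac a{b^2}\|\nabla F(z_n)\|^2\ge c\,r_n^{2\theta}.
\]

(a) For large $n$ we have $r_n\le1$, so $r_{n+1}\le(1-c)r_n$ and $r_n^{1-\theta}\le r_n^{1/2}$. Take $Q=1-c$.

(b) By convexity of $t\mapsto t^{1-2\theta}$, for large $n$,
\[
r_{n+1}^{1-2\theta}-r_n^{1-2\theta}\ge(2\theta-1)\,r_n^{-2\theta}(r_n-r_{n+1})\ge(2\theta-1)c .
\]
Summation gives $r_n=\OO\big(n^{-1/(2\theta-1)}\big)$.
\end{proof}

\begin{remark}
Part (a) implies the bounds of order $n^{-p}$ and $n^{-p/2}$, for every $p>0$, of \cite[Theorem 11]{L18}. Part (b) contains \cite[Theorem 15]{L18}. For $\beta_n=\frac{\beta n}{n+\alpha}$, linear rates were already obtained in \cite{L21}.
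\end{remark}

The hypothesis can also be placed on $g$. In \cite{L18} this is deduced from the calculus of exponents of Li and Pong \cite{LP}. Since $F$ is a separable sum, it can be checked directly.

\begin{corollary}
For $\theta\in[\frac12,1)$, Theorem \ref{rates} remains true if the assumption on $H$ is replaced by the {\L}ojasiewicz property of $g$ at $\ol x$ with exponent $\theta$.
\end{corollary}

\begin{proof}
For $y$ near $\ol x$ and $\|v\|^2\le2s$, subadditivity of $t\mapsto t^\theta$ gives
\[
|F(y,v)-F(\ol x,0)|^\theta\le K\|\nabla g(y)\|+\frac{\|v\|}{\sqrt{2s}}
\le\Big(K+\sqrt{s/2}\Big)\|\nabla F(y,v)\| .
\]
This is the {\L}ojasiewicz property of $F$, which is all that the assumption on $H$ was used for.
\end{proof}

\section{Conclusions}

In the variables $(y_n,\,y_n-x_n)$, algorithm \eqref{alg} is a preconditioned gradient method for $g(y)+\frac1{2s}\|v\|^2$. Through the identity \eqref{key}, L\'aszl\'o's convergence theorem and rates follow from the argument used for gradient descent, on the whole range $sL_g<2(1-\beta)$ and for arbitrary inertial parameters in $[0,\beta]$.

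As in \cite{L18}, the case $\beta_n\to1$ is not covered, because the first coefficient in \eqref{key} then tends to zero. The proof also does not extend directly to proximal versions of \eqref{alg}, since the energy is evaluated at $y_n$, which may lie outside the domain of a nonsmooth term.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{AB} H. Attouch, J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program. 116 (2009), 5--16.

\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods}, Math. Program. 137 (2013), 91--129.

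\bibitem{BBJ} P. B\'egout, J. Bolte, M. A. Jendoubi, \emph{On damped second-order gradient systems}, J. Differential Equations 259 (2015), 3115--3143.

\bibitem{BBP} Y. Bengio, N. Boulanger-Lewandowski, R. Pascanu, \emph{Advances in optimizing recurrent networks}, Proc. IEEE ICASSP, 2013.

\bibitem{FGP} P. Frankel, G. Garrigos, J. Peypouquet, \emph{Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates}, J. Optim. Theory Appl. 165 (2015), 874--900.

\bibitem{GSW} K. Gupta, J. W. Siegel, S. Wojtowytsch, \emph{Nesterov acceleration despite very noisy gradients}, arXiv:2302.05515.

\bibitem{JLL} C. Josz, L. Lai, X. Li, \emph{Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients}, arXiv:2307.03331.

\bibitem{KMT} P. D. Khanh, B. S. Mordukhovich, D. B. Tran, \emph{Convergence of first-order algorithms with momentum from the perspective of an inexact gradient descent method}, arXiv:2505.03050.

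\bibitem{Kur} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier 48 (1998), 769--783.

\bibitem{L18} S. C. L\'aszl\'o, \emph{Convergence rates for an inertial algorithm of gradient type associated to a smooth nonconvex minimization}, arXiv:1807.00387.

\bibitem{L21} S. C. L\'aszl\'o, \emph{Convergence rates for an inertial algorithm of gradient type associated to a smooth non-convex minimization}, Math. Program. 190 (2021), 285--329; arXiv:1811.09616.

\bibitem{LP} G. Li, T. K. Pong, \emph{Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods}, Found. Comput. Math. 18 (2018), 1199--1232.

\bibitem{LFP} J. Liang, J. Fadili, G. Peyr\'e, \emph{A multi-step inertial forward--backward splitting method for non-convex optimization}, arXiv:1606.02118.

\bibitem{Loj} S. {\L}ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels}, in: Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963, 87--89.

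\bibitem{Nes} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl. 27 (1983), 372--376.

\bibitem{Pol} B. T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys. 4(5) (1964), 1--17.

\bibitem{WW} X. Wang, Z. Wang, \emph{Calculus rules of the generalized concave Kurdyka--{\L}ojasiewicz property}, arXiv:2110.03795.

\bibitem{ZK} S. K. Zavriev, F. V. Kostyuk, \emph{Heavy-ball method in nonconvex optimization problems}, Comput. Math. Model. 4 (1993), 336--341.

\end{thebibliography}

\end{document}
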